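\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
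\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Po}{\Phi_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{An Optimal Potential for Lazy Mirror Flow and Its\\ Statistical Equivalence with Mean-Field Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Mont\'ufar showed that mirror flow can train a wide network lazily without turning it into a kernel method. We determine what can be learned in this regime. We consider two-layer ReLU networks trained on $m=\mathrm{poly}(d)$ samples, with inputs uniform on the sphere in $\R^d$ and arbitrary bounded labels. For every potential that is symmetric in the output weights, we show that lazy training does no better than the best function whose output weight density has $L\sqrt{\log L}$ norm $O(\sqrt m)$. One explicit scaled potential, which does not depend on the target, attains this bound. We then prove the same two-sided bound for the equilibria of mean-field Langevin training, with a lower bound that holds at every temperature and output scale. Thus the best lazy geometry and mean-field feature learning have the same sample complexity on every target, up to a factor independent of the dimension. The cost of laziness is width: to reach the linear sample complexity of feature learning on ridge functions, every lazy flow needs exponentially many neurons.
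\end{abstract}

\section{Introduction}

The training of a wide neural network is called lazy when the loss is driven down while the parameters hardly move. Under gradient descent a lazy network is a kernel method \citep{jacot,lazy}, and in dimension $d$ a rotationally invariant kernel method needs about $d^q$ samples to learn a polynomial of degree $q$ \citep{gmmm}. Networks whose hidden weights adapt can do much better. For instance, mean-field Langevin training learns Lipschitz functions of a few linear projections from nearly $d$ samples \citep{mwe}. Gaps of this kind are the usual evidence that neural networks owe their statistical strength to feature learning.

\citet{lm} showed that laziness and the kernel regime are different things. They introduced \emph{scaled potentials} for mirror flow and proved, for potentials close to a quadratic, that every parameter of a network of width $n$ moves by $O(1/n)$ while the implicit bias is in general not a Hilbert norm. For univariate networks with absolute value activation they described this bias by a variational problem, which changes with the potential. Their work opens up an infinite-dimensional family of lazy learning algorithms and leads to two questions. Is one potential better than all the others? And how does the best lazy network compare with a network that learns features?

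We answer both questions in high dimension. The answers involve the convex conjugate $\psi$ of the function
\begin{equation}\label{eq:psi}
\psi^*(u)=e^{u^2/2}-1 .
\end{equation}
It is quadratic near zero and grows like $|s|\sqrt{2\log|s|}$. Let $\cR^*(R)$ be the least risk of an infinitely wide network whose output weight density has Orlicz $\psi$-norm at most $R$. We show that with $m$ samples no lazy mirror flow has risk below $\cR^*(C\sqrt m)$, even if its potential and stopping time are chosen with knowledge of the target. The scaled potential built from $\psi$ has risk at most $\cR^*(c\sqrt m)$ plus a small error. So there is a best potential, and it is the same for all targets.

The function \eqref{eq:psi} is, up to a constant, the moment generating function of a Gaussian output weight. This connects the problem to feature learning. We show that the equilibria of mean-field Langevin training obey the same lower bound, whatever the temperature and the symmetric prior on the output weights, and that a Gaussian prior attains it. Consequently, anything that either kind of training learns from $m$ samples, the other learns from $Cm$ samples. The comparison holds for each target separately, and not only in the worst case over a class.

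\subsection{Contributions}

Our aim is to find the statistical limits of lazy training when the geometry of parameter space can be chosen freely.
\begin{itemize}[leftmargin=*]
\item We identify an implicit bias shared by all symmetric potentials. It holds at finite width, at all times, and with both layers trained, and it gives a lower bound on the risk for every target (Theorem~\ref{thm:lower}).
\item We give one scaled potential whose flow is lazy and attains the lower bound (Theorem~\ref{thm:upper}).
\item We prove the same characterization for mean-field Langevin equilibria (Theorem~\ref{thm:mf}) and deduce that the two regimes have equivalent sample complexity (Corollary~\ref{cor:equiv}).
\item We bound from below the width that a lazy network needs to improve on kernel methods (Corollary~\ref{cor:width}).
\end{itemize}

\subsection{Related works}

\paragraph{Implicit bias of mirror descent}
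For linear models, mirror descent selects the interpolator of least Bregman divergence from the initialization \citep{gunasekar}. \citet{lm} carry this over to wide shallow networks, and \citet{jm} describe the margins reached by mirror flow in homogeneous networks that learn features. These works do not compare the sample complexities of different potentials. \citet{sst} show that mirror descent is nearly minimax in online learning when the potential is adapted to the problem class. Here a single potential competes with all others on each problem.

\paragraph{Fixed features beyond the kernel regime}
\citet{bach} shows that $\ell_1$ regularization over all neurons adapts to low-dimensional structure, and \citet{chizatgrid} analyzes entropic gradient methods for such problems on a fixed grid. \citet{cmm} and \citet{clw} study random features with $\ell_p$ penalties and obtain width requirements and guarantees over norm balls. Our upper bounds use the same standard tools as this literature. Known lower bounds for fixed features concern either quadratic penalties or approximation by too few neurons \citep{gmmm,ys}. They do not apply to a general potential once the network is wide enough to represent the target.

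\paragraph{Sample complexity of mean-field networks}
Upper bounds for mean-field Langevin training in terms of relative entropy are given by \citet{ts}, \citet{mwe} and \citet{swls}. In the other direction, \citet{rdr} bound the sample complexity of Bayesian networks from below by a large deviation rate. Their bound becomes trivial as the temperature goes to zero, and they conjecture that a version of it survives. \citet{vh} relate the learnability of a target by mean-field Bayesian networks to an entropy, up to polynomial factors, also by comparing with a memorizing network. For two-layer ReLU networks on the sphere, Theorem~\ref{thm:mf} gives a characterization that is uniform in the temperature and tight up to constants.

\paragraph{Memorization}
\citet{belm} approximately memorize well-spread data with total weight $\tilde O(\sqrt m)$. We need exact interpolation, with no logarithmic loss, at every level of concentration of the output weights. Inequalities of this type are known for matrices with independent entries \citep{lprt}, and the resulting weights are those of the sorted $\ell_1$ norm \citep{slope}. Our construction borrows the high-temperature second moment argument from spin glass theory \citep{alr}.

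\section{Problem Setup}

\paragraph{Network and data}
For $z=(w,b)\in\R^d\times\R$ let $\sigma_z(x)=[w^Tx-b]_+$. We consider networks with $n$ hidden units,
\begin{equation}\label{eq:model}
f(x,\theta)=\sum_{k=1}^n a_k\sigma_{z_k}(x),\qquad \theta=(\ba,\bz)\in\R^n\times\R^{n(d+1)} .
\end{equation}
At the initial parameter $\hat\theta$ the output weights vanish and $\hat z_1,\dots,\hat z_n$ are independent samples from $\mu=N(0,I_{d+1})$. We write $\mu_n$ for their empirical measure and $f_{\ba}=\sum_ka_k\sigma_{\hat z_k}$ for the network with frozen hidden layer. Unlike \citet{lm}, we use Gaussian input weights and omit the output bias.

\begin{assumption}\label{as:data}
The samples $(x_i,y_i)$, $i\in[m]$, are independent copies of a pair $(x,y)$, where $x$ is uniform on $\Sp$ and $|y|\le1$. They are independent of the initialization, and $m\ge d$. The loss $\ell\in C^1(\R)$ is even and convex, with $\ell(0)=0$ and $|\ell'|\le1$.
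\end{assumption}

The law of $y$ given $x$ is arbitrary and may depend on $d$. The Huber loss is an example of $\ell$; the squared loss is treated in Remark~\ref{rem:square}. We set $\by=(y_i)_{i\in[m]}$ and define the training loss and the risk by
\[
L(f)=\frac1m\sum_{i=1}^m\ell(f(x_i)-y_i),\qquad \cR(f)=\E\,\ell(f(x)-y).
\]
We abbreviate $L(\theta)=L(f(\cdot,\theta))$, and likewise for $\cR$.

\paragraph{Mirror flow}
Given a potential $\Phi$ and a learning rate $\eta>0$, mirror flow is
\begin{equation}\label{eq:flow}
\dt\nabla\Phi(\theta(t))=-\eta\nabla L(\theta(t)),\qquad\theta(0)=\hat\theta .
\end{equation}
A solution is an absolutely continuous curve that satisfies \eqref{eq:flow} at almost all times, where the derivative of a ReLU at zero may take any value in $[0,1]$. Local solutions exist by the standard theory of differential inclusions \citep{ac}. An absolutely continuous function has zero derivative almost everywhere on its zero set, so the chain rule applies to every solution and gives
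\begin{equation}\label{eq:energy}
\dt L(\theta(t))=-\eta^{-1}\dot\theta(t)^T\nabla^2\Phi(\theta(t))\,\dot\theta(t).
\end{equation}
We measure laziness by the \emph{feature drift}
\begin{equation}\label{eq:drift}
\Delta(t)=\|\ba(t)\|_2\int_0^t\|\dot\bz(s)\|_2\dd s,\qquad\text{so that}\qquad \sup_{x\in\Sp}|f(x,\theta(t))-f_{\ba(t)}(x)|\le\sqrt2\,\Delta(t).
\end{equation}
If every parameter travels a distance $O(1/n)$, as for the scaled potentials of \citet{lm}, then $\Delta=O(1/n)$. If the output weights have size $1/n$ and every hidden unit travels a distance of order one, then $\Delta$ is of order one.

\paragraph{Mean-field networks}
Let $\nu$ be a symmetric sub-Gaussian law on $\R$, of any scale. For a law $\rho$ of a neuron $(a,z)$, write $\KL(\rho)$ for its relative entropy with respect to $\nu\otimes\mu$. If $\KL(\rho)<\infty$, then $\rho$ has finite second moments, and for a temperature $\tau>0$ we define
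\begin{equation}\label{eq:free}
f_\rho(x)=\int a\,\sigma_z(x)\dd\rho(a,z),\qquad \cF(\rho)=L(f_\rho)+\tau\KL(\rho).
\end{equation}
Mean-field Langevin dynamics is the Wasserstein gradient flow of the free energy $\cF$. For Gaussian $\nu$ it models noisy gradient descent with weight decay on both layers \citep{mmn,nws,chizatmfld}. For $\eps\in(0,1]$ we call $\rho$ an \emph{$\eps$-equilibrium} if $\cF(\rho)\le(1+\eps)\inf\cF$.

\paragraph{The function class}
Let $\psi$ be the convex conjugate of \eqref{eq:psi}. It is smooth and even, with $\psi(0)=0$ and $\psi''>0$. For a probability measure $\pi$ let
\[
\|\alpha\|_{\psi,\pi}=\inf\Big\{R>0:\int\psi(\alpha/R)\dd\pi\le1\Big\},
\]
and define $\|\cdot\|_{\psi^*,\pi}$ in the same way. Young's inequality gives $\int|\alpha F|\dd\pi\le2\|\alpha\|_{\psi,\pi}\|F\|_{\psi^*,\pi}$. We identify a vector in $\R^n$ with a function on the support of $\mu_n$. Finally, put
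\begin{equation}\label{eq:ball}
f_\alpha=\int\alpha(z)\sigma_z\dd\mu(z),\qquad \cB(R)=\{f_\alpha:\|\alpha\|_{\psi,\mu}\le R\},\qquad \cR^*(R)=\inf_{f\in\cB(R)}\cR(f).
\end{equation}

\section{Main Results}

We first state the results for mirror flow, then compare with mean-field networks, and then outline the proofs.

\subsection{The implicit bias common to all lazy mirror flows}

\begin{assumption}\label{as:pot}
The potential has the form $\Phi(\theta)=\Po(\ba)+\Phi_{\mathrm{in}}(\bz)$. It is twice continuously differentiable with positive definite Hessian, and $\Po$ is invariant under permutations and sign changes of the coordinates.
\end{assumption}

This includes all even unscaled and scaled potentials of \citet{lm}. We require neither separability nor any bound on growth or conditioning.

\begin{theorem}[\textbf{Limits of lazy mirror flow}]\label{thm:lower}
Fix $K\ge1$ and $\delta\in(0,1)$. There are $C,d_0$, depending only on $K$ and $\delta$, such that the following holds under Assumption~\ref{as:data} whenever $d\ge d_0$, $m\le d^K$ and $n\ge m^{1+1/K}$. With probability at least $1-\delta$, simultaneously for all potentials satisfying Assumption~\ref{as:pot}, all learning rates, all solutions of \eqref{eq:flow} and all times $t$,
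\begin{equation}\label{eq:bias}
\|n\ba(t)\|_{\psi,\mu_n}\le C\sqrt m\,\big(1+\Delta(t)\sqrt{\log n}\big).
\end{equation}
Moreover, if $\Delta(t)\le1/\sqrt{\log n}$, then
\begin{equation}\label{eq:lower}
\cR(\theta(t))\ge\cR^*(C\sqrt m)-\sqrt2\,\Delta(t).
\end{equation}
The same holds, with $\Delta=0$, if only the output weights are trained.
\end{theorem}

The event in the theorem does not depend on the potential. The potential and the stopping time may therefore be chosen after seeing the target, the data and the initialization. Each such flow favors its own notion of simplicity, but by \eqref{eq:bias} they all stay in one Orlicz ball until their features move.

\subsection{An optimal scaled potential}

\begin{theorem}[\textbf{A universal lazy flow}]\label{thm:upper}
Let Assumption~\ref{as:data} hold and let $\eps\in(0,1/2]$. Train all parameters by \eqref{eq:flow} up to time $T=\eps^2$, with $\eta=1/n$ and
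\begin{equation}\label{eq:opt}
\Phi(\theta)=\frac1{n^2}\sum_j\phi\big(n(\theta_j-\hat\theta_j)\big),\qquad \phi(s)=\psi\Big(\frac s{\sqrt m}\Big)+\frac{s^2}{\sqrt n}.
\end{equation}
Then $\int_0^T\|\dot\theta\|_2\dd t\le n^{-1/4}$, so $\Delta(T)\le n^{-1/2}$. For an absolute constant $C_0$,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\E\,\cR(\theta(T))\le\cR^*(\eps^3\sqrt m)+C_0\eps .
\end{equation}
\end{theorem}

Up to normalization, \eqref{eq:opt} is a scaled potential in the sense of \citet{lm}. Their analysis needs the quadratic term to be large, whereas here it vanishes with the width. The next proposition shows that the ball $\cB(R)$ accounts for both the kernel norm and the path norm.

\begin{proposition}\label{prop:ball}
We have $\cR^*(R)\le\cR(f)$ if $f=f_\alpha$ with $\|\alpha\|_{L^2(\mu)}\le R$, and also if $f=\sum_ka_k\sigma_{z_k}$ is any finite network with $\sum_k|a_k|\|z_k\|_2<R$.
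\end{proposition}

For example, let $y=g(\sqrt d\,u^Tx)$ for a unit vector $u$ and a $1$-Lipschitz function $g$. Piecewise linear interpolation of $g$ gives a network of risk $\eps$ and path norm $C(\eps)\sqrt d$. Hence the lazy flow \eqref{eq:opt} learns every such target from $O(d)$ samples.

\subsection{Comparison with mean-field feature learning}

\begin{theorem}[\textbf{Mean-field equilibria}]\label{thm:mf}
Let Assumption~\ref{as:data} hold.
\begin{enumerate}[(i),leftmargin=*]
\item Fix $K\ge1$ and $\delta\in(0,1)$. There are $C,d_0$, depending only on $K$ and $\delta$, such that for $d\ge d_0$ and $m\le d^K$ the following holds with probability at least $1-\delta$. For every prior $\nu$, every $\tau>0$ and every $1$-equilibrium $\rho$, we have $f_\rho\in\cB(C\sqrt m)$. In particular $\cR(f_\rho)\ge\cR^*(C\sqrt m)$.
\item Let $\eps\in(0,1/2]$, $\nu=N(0,m)$ and $\tau=\eps^{-2}$, and let $\rho$ be an $\eps$-equilibrium. Then, for an absolute constant $C_0$, $\E\,\cR(f_\rho)\le\cR^*(\eps^3\sqrt m)+C_0\eps$.
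\end{enumerate}
\end{theorem}

\begin{corollary}[\textbf{Equivalence of lazy training and feature learning}]\label{cor:equiv}
Fix $K\ge1$ and $\eps\in(0,1/2]$. There are $C_1,d_0$, depending only on $K$ and $\eps$, with the following property. Let Assumption~\ref{as:data} hold with $d\ge d_0$ and $m\le d^K$, let $n\ge m^{1+1/K}$, and let $\cR_0\ge0$. Suppose that with probability at least $\eps$ the risk $\cR_0$ or less is attained by one of the following:
\begin{enumerate}[(a),leftmargin=*]
\item a mirror flow of width $n$ satisfying Assumption~\ref{as:pot}, at a time when $\Delta(t)\le\min\{\eps,1/\sqrt{\log n}\}$;
\item a $1$-equilibrium of a mean-field network, for some prior and temperature.
\end{enumerate}
Then, given any number $m'\ge C_1m$ of samples, both the lazy flow of Theorem~\ref{thm:upper}, at sufficiently large width, and the mean-field network of Theorem~\ref{thm:mf}(ii) have expected risk at most $\cR_0+(C_0+2)\eps$.
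\end{corollary}

\begin{proof}
Theorems~\ref{thm:lower} and~\ref{thm:mf}(i) with $\delta=\eps/3$ give $\cR^*(C\sqrt m)\le\cR_0+\sqrt2\eps$. Take $C_1=C^2\eps^{-6}$ and apply Theorems~\ref{thm:upper} and~\ref{thm:mf}(ii).
\end{proof}

Moving the features thus saves at most a constant factor in samples. Keeping them fixed does, however, require a large width.

\begin{corollary}[\textbf{The width needed for laziness}]\label{cor:width}
In the setting of Theorem~\ref{thm:lower}, suppose that $\E[\ell'(y)\mid x]$ is a function of one projection $u^Tx$ and is orthogonal to all polynomials of degree less than $q$, where $q\ge1$. Then, with probability at least $1-\delta$, every flow as in that theorem with $\Delta(t)\le1/\sqrt{\log n}$ satisfies
\[
\cR(\theta(t))\ge\E\,\ell(y)-C\Big(\frac{m\,(\log n)^{q-1}}{d^q}\Big)^{1/2}-\sqrt2\,\Delta(t).
\]
Here $C$ and $d_0$ depend only on $K,\delta,q$.
\end{corollary}

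Note that $\E\,\ell(y)$ is the risk of the zero function. At polynomial width, no potential lowers the kernel threshold $d^q$ by more than a power of $\log d$. For $q\ge2$, learning from $O(d)$ samples requires $n\ge e^{cd}$.

\begin{remark}[Squared loss]\label{rem:square}
The proofs of \eqref{eq:bias} and Theorem~\ref{thm:mf}(i) do not use $|\ell'|\le1$. They hold for $\ell(r)=r^2$, and \eqref{eq:lower} then holds with $\cR$ and $\cR^*$ replaced by their square roots. For the upper bounds take the Huber loss equal to $r^2/4$ on $[-2,2]$ and to $|r|-1$ elsewhere. If $\bar f$ denotes $f$ clipped to $[-1,1]$, then $(\bar f-y)^2\le4\ell(f-y)\le(f-y)^2$. So the clipped outputs in Theorems~\ref{thm:upper} and~\ref{thm:mf}(ii) compete in mean squared error with all lazy least squares flows.
\end{remark}

\begin{remark}[Priors and potentials]
The following formal computation, which the proofs do not use, explains the equivalence. A stationary point of \eqref{eq:free} has density proportional to $e^{aF(z)}$ with $F(z)=\sum_i\lambda_i\sigma_z(x_i)$. Its output weight density is proportional to $\mathcal M'(F)$, where $\mathcal M$ is the moment generating function of $\nu$. A scaled potential produces the density $(\phi^*)'(F)$. So a prior acts like the potential conjugate to $\mathcal M-1$. Output weights $\pm1$ correspond to the hypentropy, and Gaussian output weights to $\psi$.
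\end{remark}

\subsection{General framework for the proofs}

For $\lambda\in\R^m$ let $F_\lambda(z)=\sum_i\lambda_i\sigma_z(x_i)$. For a function $F$ on a probability space, let $F^\sharp$ denote the nonincreasing rearrangement of $|F|$ on $(0,1)$.

\paragraph{A rearrangement inequality}
Both lower bounds rest on the following property of the data.

\begin{proposition}\label{prop:key}
In the setting of Theorem~\ref{thm:lower} there is $c=c(K,\delta)>0$ such that the following holds with probability at least $1-\delta$. For $\pi\in\{\mu,\mu_n\}$, all $\alpha\in L^1(\pi)$ and all $\lambda\in\R^m$,
\begin{equation}\label{eq:key}
\int_0^1\alpha^\sharp F_\lambda^\sharp\dd s\ \ge\ c\max\Big\{\|\alpha\|_{L^1(\pi)}\|\lambda\|_2,\ \|\alpha\|_{\psi,\pi}\frac{\ip\lambda\by}{\sqrt m}\Big\},
\end{equation}
where rearrangements are taken with respect to $\pi$ and $\infty\cdot0=0$.
\end{proposition}

By duality, \eqref{eq:key} says the following. If $\|\alpha\|_{\psi,\pi}$ is much larger than $\sqrt m$, then a small multiple of an average of signed rearrangements of $\alpha$ interpolates the data. Every symmetric convex penalty prefers that interpolator to $\alpha$. To prove \eqref{eq:key} we tilt the law of the hidden weights by a product with one factor per sample. A tilt of relative entropy about $j$ reproduces the labels with amplitude $\sqrt{j/m}$, and this rate is the source of the factor $\sqrt{\log}$ in $\psi$.

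\paragraph{Implicit bias in parameter space}
The gradient of $\Po$ along the flow equals $(F_{\lambda(t)}(\hat z_k))_k$ up to an error controlled by the drift, where $\lambda(t)$ accumulates the residuals. We show that the potential and its conjugate are both bounded in terms of $\ip{\lambda(t)}\by$. Young's inequality and \eqref{eq:key} then give \eqref{eq:bias}. No convergence rate is needed, which is why arbitrary potentials can be treated.

\paragraph{Function space description}
To pass from $\mu_n$ to $\mu$ we average networks over the initialization. The norm and the risk are convex, so a good finite network yields a good element of $\cB(C\sqrt m)$. For the upper bounds we show that $\cB(R)$ has Rademacher complexity $O(R/\sqrt m)$, with no factor depending on $d$.

\section{Conclusion}

For shallow ReLU networks on the sphere, the learning curve of the best lazy mirror flow is the approximation curve $\cR^*(\sqrt m)$, up to a constant rescaling of $m$ at any fixed accuracy. One potential attains it for all targets, and mean-field Langevin equilibria have the same curve. In this setting, the statistical weakness of lazy gradient descent is due to the Euclidean geometry, and the benefit of moving the features is a smaller network.

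\paragraph{Limitations and future work}
The lower bounds use uniform inputs, polynomially many samples, and symmetry under sign changes, so they do not cover positivity constraints. Theorem~\ref{thm:mf} concerns equilibria. It says nothing about the time needed to reach them, or about noiseless gradient flow in the feature learning regime. We have not optimized the dependence on $\eps$. It would be interesting to know whether the path norm part of Proposition~\ref{prop:ball} has an approximate converse up to constants, and whether any equivalence survives for deeper networks.

\begin{thebibliography}{99}\small
\bibitem[Aizenman et~al.(1987)]{alr} M.~Aizenman, J.~Lebowitz, and D.~Ruelle. Some rigorous results on the Sherrington--Kirkpatrick spin glass model. \emph{Comm. Math. Phys.}, 112, 1987.
\bibitem[Atkinson and Han(2012)]{ah} K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere}. Springer, 2012.
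\bibitem[Aubin and Cellina(1984)]{ac} J.-P.~Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem[Bach(2017)]{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem[Bennett and Sharpley(1988)]{bs} C.~Bennett and R.~Sharpley. \emph{Interpolation of Operators}. Academic Press, 1988.
\bibitem[Bogdan et~al.(2015)]{slope} M.~Bogdan, E.~van~den Berg, C.~Sabatti, W.~Su, and E.~Cand\`es. SLOPE: adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 9, 2015.
\bibitem[Bubeck et~al.(2020)]{belm} S.~Bubeck, R.~Eldan, Y.~T.~Lee, and D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
\bibitem[Celentano et~al.(2021)]{cmm} M.~Celentano, T.~Misiakiewicz, and A.~Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.
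\bibitem[Chen et~al.(2023)]{clw} H.~Chen, J.~Long, and L.~Wu. A duality framework for analyzing random feature and two-layer neural networks. arXiv:2305.05642, 2023.
\bibitem[Chizat(2022a)]{chizatgrid} L.~Chizat. Convergence rates of gradient methods for convex optimization in the space of measures. \emph{Open J. Math. Optim.}, 3, 2022.
\bibitem[Chizat(2022b)]{chizatmfld} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem[Chizat et~al.(2019)]{lazy} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Ghorbani et~al.(2021)]{gmmm} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Gunasekar et~al.(2018)]{gunasekar} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
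\bibitem[Jacobs and Mont\'ufar(2026)]{jm} T.~Jacobs and G.~Mont\'ufar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.
\bibitem[Jacot et~al.(2018)]{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Liang and Mont\'ufar(2024)]{lm} S.~Liang and G.~Mont\'ufar. Implicit bias of mirror flow for shallow neural networks in univariate regression. arXiv:2410.03988, 2024.
\bibitem[Litvak et~al.(2005)]{lprt} A.~Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 195, 2005.
\bibitem[Mei et~al.(2018)]{mmn} S.~Mei, A.~Montanari, and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018.
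\bibitem[Mousavi-Hosseini et~al.(2024)]{mwe} A.~Mousavi-Hosseini, D.~Wu, and M.~Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. arXiv:2408.07254, 2024.
\bibitem[Nitanda et~al.(2022)]{nws} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem[Rubin et~al.(2025)]{rdr} N.~Rubin, O.~Davidovich, and Z.~Ringel. Mitigating the curse of detail: scaling arguments for feature learning and sample complexity. arXiv:2512.04165, 2025.
\bibitem[Shang et~al.(2026)]{swls} Z.~Shang, T.~Wakayama, G.~Lecu\'e, and T.~Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.
\bibitem[Srebro et~al.(2011)]{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. \emph{NeurIPS}, 2011.
\bibitem[Takakura and Suzuki(2024)]{ts} S.~Takakura and T.~Suzuki. Mean-field analysis on two-layer neural networks from a kernel perspective. arXiv:2403.14917, 2024.
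\bibitem[Vaintrob and H\"anni(2026)]{vh} D.~Vaintrob and K.~H\"anni. Width-robust learnability in mean-field Bayesian neural networks. arXiv:2607.05735, 2026.
\bibitem[Vershynin(2018)]{versh} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yehudai and Shamir(2019)]{ys} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:key}: Proof of Proposition~\ref{prop:key}
\item Appendix~\ref{app:lower}: Proof of Theorem~\ref{thm:lower}
\item Appendix~\ref{app:upper}: Proof of Theorem~\ref{thm:upper}
\item Appendix~\ref{app:mf}: Proof of Theorem~\ref{thm:mf}
\item Appendix~\ref{app:cons}: Proofs of Proposition~\ref{prop:ball} and Corollary~\ref{cor:width}
\end{itemize}

We use two elementary facts about $\psi$. For $s\ge0$ the number $u=\psi'(s)$ solves $ue^{u^2/2}=s$, so either $u\le1$ or $u\le\sqrt{2\log s}$. Hence
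\begin{equation}\label{eq:psibound}
\psi(s)\le s\psi'(s)\le s\sqrt{2\log(e\max\{s,1\})}.
\end{equation}
By convexity $\|U\|_{\psi^*,\pi}\le1+\int\psi^*(U)\dd\pi$. So if $U$ is a possibly random function independent of the initialization, then
\begin{equation}\label{eq:orlicz}
\E\|U\|_{\psi^*,\pi}\le1+\E\int\psi^*(U)\dd\mu,\qquad\pi\in\{\mu,\mu_n\}.
\end{equation}
We also use the symmetrization and contraction inequalities for Rademacher averages \citep{lt}.

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

In this section $c,C$ are positive constants depending only on $K$ and $\delta$, and $d$ is large. For $s\in(0,1]$, the average of $|F|$ over the fraction $s$ of the space where it is largest has the standard descriptions
\begin{equation}\label{eq:top}
\begin{aligned}
M_s(F;\pi):=\frac1s\int_0^sF^\sharp
&=\sup\Big\{\int gF\dd\pi:\ |g|\le\frac1s,\ \int|g|\dd\pi\le1\Big\}\\
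&=\min_{u\ge0}\Big\{u+\frac1s\int[|F|-u]_+\dd\pi\Big\}.
\end{aligned}
\end{equation}
We call a function $g$ as in the supremum \emph{$s$-admissible}. The quantity $M_s$ is nonincreasing in $s$, the product $sM_s$ is nondecreasing, and $M_1$ is the $L^1$ norm. We bound $M_s(F_\lambda)$ from below, first for smooth features, then for ReLU features, and then at finite width.

\subsection{Nearly independent smooth features}

We write $\mathrm dv$ for the uniform probability measure on $\Sp$. Let $P_l$ be the Gegenbauer polynomial of degree $l$ for $\Sp$, with $P_l(1)=1$. Normalized zonal harmonics of degree $l$ with poles $u$ and $v$ have inner product $P_l(u^Tv)$. Moreover $P_l(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is a coordinate of a uniform point on $\mathbb S^{d-2}$ \citep[Chapter~2]{ah}. The number in parentheses has modulus at most $\min\{1,\sqrt{t^2+\zeta^2}\}$, so $|P_l(t)|\le\E(t^2+\zeta^2)^{q/2}$ for $l\ge q$. Now let $g_1$ be a function of $u^Tx$ orthogonal to all polynomials of degree less than $q$, and let $g_2$ be a function of $v^Tx$. Expanding both in zonal harmonics gives, with $t=u^Tv$,
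\begin{equation}\label{eq:zonal}
|\E\,g_1g_2|\le\|g_1\|_{L^2}\|g_2\|_{L^2}\,\E(t^2+\zeta^2)^{q/2}\le C_q\|g_1\|_{L^2}\|g_2\|_{L^2}\big(|t|^q+d^{-q/2}\big).
\end{equation}

Set $\gamma=d^{-2K-2}$ and $D=\lceil16(K+1)\rceil$, so that $d^{-D/2}\le\gamma^4$. Let $p_d$ be the density of $\sqrt d\,v^Tx$. On $[-1,1]$ it converges with all derivatives to the Gaussian density. Fix a nonzero $\chi\in C_c^\infty(-1,1)$ and put
\[
h=c\,\chi^{(D)}/p_d,\qquad H(v,x)=h(\sqrt d\,v^Tx),\qquad G_\lambda(v)=\sum_{i=1}^m\lambda_iH(v,x_i),
\]
with $c$ small enough that $|h|\le1$. Then $|h''|\le C$, and $\kappa=\int H(v,x)^2\dd v$ is independent of $x$ and lies in $[c,1]$. Integration by parts shows that $H(v,\cdot)$ is orthogonal to all polynomials of degree less than $D$.

Let $Q(v^Tv')=\E_xH(v,x)H(v',x)$. By symmetry, $\int H(v,x)H(v,x')\dd v=Q(x^Tx')$. Applying \eqref{eq:zonal} with $q=2$ and with $q=D$ gives
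\begin{equation}\label{eq:Q}
|Q(t)|\le t^2+\frac1{d-1},\qquad \iint Q(v^Tv')^2\dd v\dd v'\le C\gamma^8 .
\end{equation}

\begin{lemma}\label{lem:L1}
With probability $1-o(1)$, all $\lambda$ satisfy $\|G_\lambda\|_{L^4}\le2\|\lambda\|_2$ and $\|G_\lambda\|_{L^1}\ge c\|\lambda\|_2$.
\end{lemma}

\begin{proof}
If $|U|\le1$, then \eqref{eq:Q} gives
\[
\E_x\Big(\int U(v)H(v,x)\dd v\Big)^2=\iint U(v)U(v')Q(v^Tv')\dd v\dd v'\le C\gamma^4.
\]
Consider a tuple $(i_1,\dots,i_p)$ with $p\in\{2,4\}$ in which some index occurs exactly once. Conditioning on the other inputs, we get $\E|\int\prod_lH(v,x_{i_l})\dd v|\le C\gamma^2$. The sum of these absolute values over all such tuples has expectation at most $Cm^4\gamma^2\le Cd^{-4}$. So it is at most $\kappa/2$ with probability $1-o(1)$.

On this event, expanding the powers shows that every unit vector $\lambda$ satisfies $\int G_\lambda^2\ge\kappa/2$ and $\int G_\lambda^4\le3+\kappa/2$. H\"older's inequality $\int G_\lambda^2\le(\int|G_\lambda|)^{2/3}(\int G_\lambda^4)^{1/3}$ finishes the proof.
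\end{proof}

\subsection{Fitting the labels by a product tilt}

\begin{lemma}\label{lem:tilt}
With probability at least $1-\delta/2$, the conclusion of Lemma~\ref{lem:L1} holds, and for all $\lambda$ and all integers $1\le j\le d/8$,
\[
M_{e^{-2j}}(G_\lambda)\ge c\sqrt{j/m}\,\ip\lambda\by .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Given the data, draw independent signs $\xi_i\in\{\pm1\}$ with means $y_i$. The pairs $(x_i,\xi_i)$ are then i.i.d. Let $\bar H(v)=\E[yH(v,x)]=\E[\xi_1H(v,x_1)]$. By \eqref{eq:Q},
\[
\int\bar H^2\dd v=\E[y_1y_2Q(x_1^Tx_2)]\le C\gamma^4 .
\]
So the deterministic set $V=\{|\bar H|\le\gamma\}$ has complement of measure at most $C\gamma^2$. Fix $j$, put $\beta=\sqrt{j/m}\le1$, and define
\[
A(v)=\one_V(v)\prod_{i=1}^m\big(1+\beta\xi_iH(v,x_i)\big)\ge0 .
\]
Let $A_i$ be the same expression without the $i$-th factor. It is independent of $(x_i,\xi_i)$.

\emph{Second moments.} For $v,v'\in V$ and $t=v^Tv'$, since $\xi_i^2=1$,
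\[
\E A_i(v)=(1+\beta\bar H(v))^{m-1},\qquad
\E A_i(v)A_i(v')=\big(1+\beta\bar H(v)+\beta\bar H(v')+\beta^2Q(t)\big)^{m-1}.
\]
We have $|(1+s)^{m-1}-1|\le m|s|e^{m|s|}$ and $m\gamma\le1$. By \eqref{eq:Q}, also $m\beta^2|Q(t)|\le dt^2/8+1$. Therefore
\[
\big|\E(A_i(v)-1)(A_i(v')-1)\big|\le C\big(m\gamma+d|Q(t)|\big)e^{dt^2/8}.
\]
If $v\notin V$ or $v'\notin V$, the left side is at most $C$. The even moments of $\sqrt d\,t$ are at most those of a standard Gaussian, so $\iint e^{dt^2/4}\dd v\dd v'\le\sqrt2$. By the Cauchy--Schwarz inequality and \eqref{eq:Q}, the integral of the left side over all $(v,v')$ is at most $C(m\gamma+d\gamma^4+\gamma^2)\le Cm\gamma$. Since $A_i$ is independent of $x_i$, every deterministic $U$ with $|U|\le1$ satisfies
\begin{equation}\label{eq:cavity}
\E\Big(\int(A_i(v)-1)U(v,x_i)\dd v\Big)^2\le Cm\gamma .
\end{equation}

Write $A=A_i\,(1+\beta\xi_iH(\cdot,x_i))$ and recall that $\int H(v,x_i)\dd v=0$ and $\int H(v,x_i)^2\dd v=\kappa$. Applying \eqref{eq:cavity} with $U=1,H,H^2$, we obtain
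\begin{equation}\label{eq:fit}
\int A\dd v=1+e_0,\qquad\int A(v)H(v,x_i)\dd v=\beta\kappa\xi_i+e_i\quad(i\in[m]),
\end{equation}
where $\be=(e_0,\dots,e_m)$ satisfies $\E\|\be\|_2^2\le Cm^2\gamma\le Cd^{-2}$. In addition $\E\int A^2\dd v\le(1+2\gamma+\beta^2)^m\le Ce^j$. Thus the variables $\Xi_j=\|\be\|_2+e^{-4j/3}\int A^2\dd v$ satisfy
\begin{equation}\label{eq:Xi}
\sum_{1\le j\le d/8}\E\,\Xi_j\le C.
\end{equation}

\emph{Testing against $G_\lambda$.} Work on the event of Lemma~\ref{lem:L1}, which depends only on the inputs. The function $A\one\{A\le e^{2j}\}/(1+\Xi_j)$ is $e^{-2j}$-admissible. The remaining part of $A$ satisfies
\[
\|A\one\{A>e^{2j}\}\|_{L^{4/3}}\le\Big(e^{-4j/3}\int A^2\dd v\Big)^{3/4}\le1+\Xi_j .
\]
By \eqref{eq:fit}, H\"older's inequality and Lemma~\ref{lem:L1}, for all $\lambda$,
\[
\beta\kappa\ip\lambda\xi\le\int AG_\lambda\dd v+\|\be\|_2\|\lambda\|_2\le(1+\Xi_j)\big(M_{e^{-2j}}(G_\lambda)+3\|\lambda\|_2\big)\le C(1+\Xi_j)M_{e^{-2j}}(G_\lambda).
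\]
The last step uses $\|\lambda\|_2\le CM_1(G_\lambda)$. Averaging over $\xi$ given the data replaces $\xi$ by $\by$ and $\Xi_j$ by its conditional mean. By \eqref{eq:Xi} and Markov's inequality, these conditional means are all at most $C$ with probability at least $1-\delta/4$.
\end{proof}

\subsection{ReLU features}

\begin{lemma}\label{lem:relu}
On the event of Lemma~\ref{lem:tilt}, for $\pi=\mu$, all $\lambda$ and all $s\in(0,1]$,
\begin{equation}\label{eq:profile}
M_1(F_\lambda;\pi)\ge c\|\lambda\|_2,\qquad M_s(F_\lambda;\pi)\ge c\sqrt{\log(e/s)}\,\frac{\ip\lambda\by}{\sqrt m}.
\end{equation}
\end{lemma}

\begin{proof}
Write $w=r\sqrt d\,v$ with $v\in\Sp$. Under $\mu$ the variables $r,v,b$ are independent. For $r_0\ge1$ let $\pi_0=\mu(r_0/2\le r\le2r_0)$. We have $\pi_0\ge1/2$ for $r_0=1$, and rescaling $w$ gives $\pi_0\ge\frac12e^{-2d(r_0^2-1)}$ in general. With $p$ the standard Gaussian density, set
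\[
\Gamma(r,b)=\one\{r_0/2\le r\le2r_0\}\,\frac{h''(b/r)}{\pi_0\,r^2\,p(b)} .
\]
Since $h$ has compact support, $\int r^{-2}h''(b/r)[rs-b]_+\dd b=h(s)$. Hence $\E_{r,b}[\Gamma F_\lambda]=G_\lambda(v)$. On the support of $\Gamma$ we have $|b|\le2r_0$, and so
\[
\E|\Gamma|\le C/r_0,\qquad|\Gamma|\le Ce^{2r_0^2}/(\pi_0r_0).
\]
If $g(v)$ is $s$-admissible, then $r_0g\Gamma/C$ is $s'$-admissible for $s'=s\pi_0e^{-2r_0^2}$. Therefore
\begin{equation}\label{eq:transfer}
M_{s'}(F_\lambda;\mu)\ge c\,r_0M_s(G_\lambda).
\end{equation}

For $r_0=1$ we have $s'\ge cs$, and $sM_s$ is nondecreasing, so $M_s(F_\lambda;\mu)\ge cM_s(G_\lambda)$ for all $s$. This gives the first bound in \eqref{eq:profile}. For the second we may assume $\ip\lambda\by\ge0$, and we distinguish three ranges.
\begin{itemize}[leftmargin=*]
\item If $\log(1/s)\le2$, use the first bound and $\ip\lambda\by\le\sqrt m\|\lambda\|_2$.
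\item If $2\le\log(1/s)\le3d$, use Lemma~\ref{lem:tilt} with $j=\min\{\lfloor\frac12\log(1/s)\rfloor,\lfloor d/8\rfloor\}$.
\item If $\log(1/s)\ge3d$, define $r_0$ by $s=e^{-3dr_0^2}$. Apply \eqref{eq:transfer} at the level $e^{-2j}$ with $j=\lfloor d/8\rfloor$. The resulting level $s'$ is at least $s$, so $M_s(F_\lambda;\mu)\ge cr_0\sqrt{d/m}\,\ip\lambda\by$.\qedhere
\end{itemize}
\end{proof}

\subsection{Finite width}

\begin{lemma}\label{lem:finite}
Fix data in the event of Lemma~\ref{lem:tilt}. With probability $1-o(1)$ over the initialization, \eqref{eq:profile} holds for $\pi=\mu_n$, all $\lambda$ and all $s\in[1/n,1]$.
\end{lemma}

\begin{proof}
Let $s_0=(m/n)^{1/4}\le d^{-1/(4K)}$ and $B=\sqrt{2m/s_0}$. Define
\[
Z=\sup_{\|\lambda\|_2\le1,\ 0\le u\le B}\Big|\int[|F_\lambda|-u]_+\dd(\mu_n-\mu)\Big| .
\]
We have $[|F|-u]_+=[F-u]_++[-F-u]_+$ and $\sum_i\int\sigma_z(x_i)^2\dd\mu\le2m$. Symmetrization and contraction give $\E Z\le C(\sqrt m+B)/\sqrt n\le Cs_0^{3/2}$. Thus $Z/s_0\to0$ in probability.

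Let $\|\lambda\|_2=1$ and $s\ge s_0$. The Cauchy--Schwarz inequality gives $M_s(F_\lambda;\mu)\le B$. In the last formula of \eqref{eq:top} for $\mu_n$, the values $u>B$ contribute more than $B$, and the values $u\le B$ are controlled by $Z$. Hence
\[
M_s(F_\lambda;\mu_n)\ge M_s(F_\lambda;\mu)-Z/s_0\ge\tfrac12M_s(F_\lambda;\mu)
\]
with probability $1-o(1)$, because $M_s(F_\lambda;\mu)\ge c$. For $1/n\le s<s_0$ use $M_s\ge M_{s_0}$. Since $n/m\ge n^{1/(K+1)}$, we have $\log(e/s_0)\ge c\log(en)\ge c\log(e/s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Work on the events of Lemmas~\ref{lem:relu} and~\ref{lem:finite}. Both $\alpha^\sharp$ and $F_\lambda^\sharp$ are nonincreasing, so Chebyshev's integral inequality gives
\[
\int_0^1\alpha^\sharp F_\lambda^\sharp\ge\|\alpha\|_{L^1(\pi)}M_1(F_\lambda;\pi)\ge c\|\alpha\|_{L^1(\pi)}\|\lambda\|_2 .
\]

For the second bound assume $\ip\lambda\by>0$. Let $s_*=0$ if $\pi=\mu$ and $s_*=1/n$ if $\pi=\mu_n$, and put $\omega(s)=\sqrt{\log(e/\max\{s,s_*\})}$. Jensen's inequality gives $\int_0^s\omega\le\sqrt2\,s\,\omega(s)$. So \eqref{eq:profile} implies
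\[
\int_0^sF_\lambda^\sharp\ge c\,\frac{\ip\lambda\by}{\sqrt m}\int_0^s\omega\qquad\text{for all }s\in(0,1].
\]
The function $\alpha^\sharp$ is a nonnegative mixture of indicators of intervals $(0,s)$. As in Hardy's lemma \citep{bs}, it follows that $\int\alpha^\sharp F_\lambda^\sharp\ge cm^{-1/2}\ip\lambda\by\int\alpha^\sharp\omega$. It remains to show
\begin{equation}\label{eq:lorentz}
\|\alpha\|_{\psi,\pi}\le\sqrt2\int_0^1\alpha^\sharp\omega .
\end{equation}
Suppose that the integral equals one. Then $\|\alpha\|_{L^1(\pi)}\le1$, so $\alpha^\sharp(s)\le1/\max\{s,s_*\}$. By \eqref{eq:psibound}, $\psi(\alpha^\sharp)\le\sqrt2\,\alpha^\sharp\omega$. Hence $\int\psi(\alpha)\dd\pi\le\sqrt2$, and $\int\psi(\alpha/\sqrt2)\dd\pi\le1$ by convexity.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Implicit bias in parameter space}

Normalize $\Po(0)=0$. By symmetry $\nabla\Po(0)=0$, so $\Po$ and its convex conjugate $\Po^*$ are nonnegative. Define the feature matrix $S(t)=(\sigma_{z_k(t)}(x_i))_{i,k}$, and let
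\[
\br(t)=S(t)\ba(t)-\by,\qquad\bp(t)=\nabla\Po(\ba(t)),\qquad\lambda(t)=-\frac\eta m\int_0^t\ell'(\br(s))\dd s,
\]
where $\ell'$ acts coordinatewise. The flow of the output weights reads $\dot\bp=S^T\dot\lambda$. For a fixed time $t$ put
\[
Y=\max_{s\le t}\ip{\lambda(s)}\by\ge0,\qquad\Lambda=\max_{s\le t}\|\lambda(s)\|_2,\qquad J=\int_0^t\|\dot\bz\|_2\dd s .
\]

\begin{lemma}\label{lem:dyn}
For all $s\le t$,
\[
\Po^*(\bp(s))\le Y,\qquad\|\bp(s)-S(0)^T\lambda(s)\|_2\le2\sqrt{2m}\,J\Lambda,\qquad\Po(\ba(t))\le2Y+\sqrt{2m}\,\Delta(t)\Lambda .
\]
\end{lemma}

\begin{proof}
The function $\Po^*(\bp)=\ip\bp\ba-\Po(\ba)$ has time derivative $\ip{\dot\bp}\ba=\ip{\dot\lambda}{\by+\br}$. Therefore
\begin{equation}\label{eq:dual}
\Po^*(\bp(s))+\frac\eta m\int_0^s\ip{\ell'(\br(u))}{\br(u)}\dd u=\ip{\lambda(s)}\by .
\end{equation}
Both terms on the left are nonnegative, which proves the first claim.

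Next, $\|\dot S\|_F\le\sqrt{2m}\|\dot\bz\|_2$, and integration by parts gives $\bp(s)=S(s)^T\lambda(s)-\int_0^s\dot S^T\lambda\dd u$. Hence
\begin{equation}\label{eq:parts}
\|\bp(s)-S(s)^T\lambda(s)\|_2\le\sqrt{2m}\,J\Lambda .
\end{equation}
Since $\|S(s)-S(0)\|_F\le\sqrt{2m}J$, the second claim follows.

For the third claim let $u\le t$. The loss $\ell$ is convex and even, and $L$ is nonincreasing by \eqref{eq:energy}. So
\[
\ip{\ell'(\br(u))}{-\br(t)-\br(u)}\le mL(\theta(t))-mL(\theta(u))\le0 .
\]
Integrating over $u$ and using \eqref{eq:dual}, we get $\ip{\lambda(t)}{\br(t)}\le\ip{\lambda(t)}\by$. Thus $\ip{\lambda(t)}{S(t)\ba(t)}\le2Y$. Now combine $\Po(\ba(t))\le\ip{\bp(t)}{\ba(t)}$ with \eqref{eq:parts}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:bias}]
Work on the event of Proposition~\ref{prop:key}, applied with $\delta/2$. Write $\ba=\ba(t)$ and $\Delta=\Delta(t)$. We may assume $\ba\ne0$. Then $\bp(t)\ne0$, so $\Lambda>0$.

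For any signed permutation matrix $\Pi$ and any $s\le t$, Young's inequality and symmetry give $\ip{\bp(s)}{\Pi\ba}\le\Po(\ba)+\Po^*(\bp(s))$. By Lemma~\ref{lem:dyn},
\[
\ip{S(0)^T\lambda(s)}{\Pi\ba}\le3Y+3\sqrt{2m}\,\Delta\Lambda .
\]
The maximum of the left side over $\Pi$ is $\int_0^1(n\ba)^\sharp F_{\lambda(s)}^\sharp$, with rearrangements taken under $\mu_n$. We apply \eqref{eq:key} and maximize over $s$ to obtain
\[
c\max\big\{\|\ba\|_1\Lambda,\ \|n\ba\|_{\psi,\mu_n}Y/\sqrt m\big\}\le3Y+3\sqrt{2m}\,\Delta\Lambda .
\]
If $Y\ge\sqrt{2m}\Delta\Lambda$, then $6Y\ge c\|\ba\|_1\Lambda>0$, and therefore $\|n\ba\|_{\psi,\mu_n}\le6\sqrt m/c$. Otherwise $\|\ba\|_1\le6\sqrt{2m}\Delta/c$, and \eqref{eq:lorentz} gives $\|n\ba\|_{\psi,\mu_n}\le\sqrt{2\log(en)}\|\ba\|_1$. In both cases \eqref{eq:bias} holds.

The argument used only the equation for $\ba$ and the monotonicity of $L$. It therefore also covers a frozen hidden layer.
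\end{proof}

\subsection{Function space description}

\begin{lemma}\label{lem:avg}
Fix $R>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the initialization, every $\ba$ with $\|n\ba\|_{\psi,\mu_n}\le R$ satisfies $\cR(f_{\ba})\ge\cR^*(R/\delta)$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that some such $\ba$ violates the inequality, and suppose $P(\mathcal E)>\delta$. The constraint $\frac1n\sum_k\psi(na_k/R)\le1$ defines a fixed convex body in $\R^n$, and $\cR(f_{\ba})$ is continuous in $\ba$. So on $\mathcal E$ we can select a violating $\ba$ measurably, as the first one in an enumeration of the rational points. Set $\ba=0$ outside $\mathcal E$ and define
\[
\alpha(z)=\frac1{P(\mathcal E)}\cdot\frac1n\sum_{k=1}^n\E[na_k\mid\hat z_k=z].
\]
Then $f_\alpha=\E[f_{\ba}\mid\mathcal E]$. Jensen's inequality gives $\int\psi(P(\mathcal E)\alpha/R)\dd\mu\le1$, so $f_\alpha\in\cB(R/\delta)$. It also gives $\cR(f_\alpha)\le\E[\cR(f_{\ba})\mid\mathcal E]<\cR^*(R/\delta)$, a contradiction.
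\end{proof}

If $\Delta(t)\le1/\sqrt{\log n}$, then \eqref{eq:bias} gives $\|n\ba(t)\|_{\psi,\mu_n}\le2C\sqrt m$. Lemma~\ref{lem:avg} with $\delta/2$, together with \eqref{eq:drift}, yields \eqref{eq:lower} with a larger constant. This proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In this section $C$ denotes absolute constants.

\begin{lemma}\label{lem:gen}
Let $\eps\in(0,1]$ and $\pi\in\{\mu,\mu_n\}$. Let $\mathcal G$ be the set of functions $\sqrt m\int\beta(z)\sigma_z\dd\pi$ with $\int\psi(\beta)\dd\pi\le4\eps^2$. Then $\E\sup_{f\in\mathcal G}(\cR(f)-L(f))\le C\eps$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent uniform signs and $W(z)=m^{-1/2}\sum_i\xi_i\sigma_z(x_i)$. By symmetrization and contraction, the expectation is at most $2\E\sup_\beta\int\beta W\dd\pi$. Put $N=\|W\|_{\psi^*,\pi}$. Young's inequality and $\psi^*(\eps u)\le\eps^2\psi^*(u)$ give
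\[
\frac\eps N\int\beta W\dd\pi\le\int\psi(\beta)\dd\pi+\int\psi^*(\eps W/N)\dd\pi\le5\eps^2 .
\]
So it suffices to show $\E N\le C$. Define
\[
W_*=\sup_{\|z\|_2\le1}|W(z)|,\qquad\bar\xi=m^{-1/2}\sum_i\xi_i,\qquad W_0(z)=W(z)-\bar\xi\,[-b]_+ .
\]
By the homogeneity of the ReLU,
\[
|W(z)|\le W_*\|z\|_2\one\{\|z\|_2^2>8d\}+|\bar\xi||b|+|W_0(z)|\one\{\|z\|_2^2\le8d\}.
\]
We bound the expected norm of each term using \eqref{eq:orlicz}.

For the first term, contraction gives $\E W_*\le2\sqrt2$, and
\[
\int e^{\|z\|_2^2/8}\one\{\|z\|_2^2>8d\}\dd\mu\le e^{-d}\int e^{\|z\|_2^2/4}\dd\mu=e^{-d}2^{(d+1)/2}\le1 .
\]
For the second term, $\E|\bar\xi|\le1$ and $\int e^{b^2/8}\dd\mu\le2$.

For the third term let $X$ be the matrix with rows $x_i^T$. We have $|\sigma_z(x_i)-[-b]_+|\le|w^Tx_i|$. So, given $X$ and for $\|z\|_2^2\le8d$, the variable $W_0(z)$ is sub-Gaussian with variance proxy $\Sigma^2=8d\|X\|_{\mathrm{op}}^2/m$. Hence $\E_\xi\psi^*(W_0(z)/(2\Sigma))\le1$, and the conditional expectation of the norm is at most $4\Sigma$. The rows of $\sqrt dX$ are independent, isotropic and sub-Gaussian, so $\E\|X\|_{\mathrm{op}}\le C(1+\sqrt{m/d})$ \citep[Theorem~4.6.1]{versh}. Since $m\ge d$, this gives $\E\Sigma\le C$.
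\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Laziness.} We have $\nabla^2\Phi\succeq2n^{-1/2}I$ and $L(\hat\theta)\le1$. So \eqref{eq:energy} gives $2\sqrt n\int\|\dot\theta\|_2^2\dd t\le1$. Hence solutions exist for all times, and their length on $[0,T]$ is at most $n^{-1/4}$.

\emph{Complexity.} Since $\eta=1/n$ and $|\ell'|\le1$, we have $\|\lambda(t)\|_\infty\le t/(nm)$. At time $T$ this gives $Y\le T/n$ and $\Lambda\le T/(n\sqrt m)$. By Lemma~\ref{lem:dyn},
\[
\int\psi\big(n\ba(T)/\sqrt m\big)\dd\mu_n\le n\Po(\ba(T))\le4T=4\eps^2 .
\]
So $f_{\ba(T)}$ lies in the class of Lemma~\ref{lem:gen} with $\pi=\mu_n$. With \eqref{eq:drift} we obtain, as $n\to\infty$,
\begin{equation}\label{eq:gap}
\E\,\cR(\theta(T))\le\E L(\theta(T))+C\eps+o(1).
\end{equation}

\emph{Optimization.} Let $\alpha$ be bounded with $\|\alpha\|_{\psi,\mu}\le\eps^3\sqrt m$, and put $a_k^*=\alpha(\hat z_k)/n$. Then $\|\ba^*\|_2\to0$, and $\E L(f_{\ba^*})\to\cR(f_\alpha)$ by the law of large numbers. By the convexity of $\psi$,
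\[
\E\,n\Po(\ba^*)=\int\psi(\alpha/\sqrt m)\dd\mu+n^{-1/2}\int\alpha^2\dd\mu\le\eps^3+o(1).
\]
The Bregman divergence $D(t)=\Po(\ba^*)-\Po(\ba(t))-\ip{\bp(t)}{\ba^*-\ba(t)}$ is nonnegative and starts at $\Po(\ba^*)$. Since $L$ is convex in the output weights,
\[
n\dot D(t)=\ip{\nabla_{\ba}L(\theta(t))}{\ba^*-\ba(t)}\le L(\ba^*,\bz(t))-L(\theta(t))\le L(f_{\ba^*})+\sqrt2\,\|\ba^*\|_2-L(\theta(T))
\]
for almost all $t\le T$. Integrating over $[0,T]$ and taking expectations gives $\E L(\theta(T))\le\cR(f_\alpha)+\eps+o(1)$.

Finally, for any $\alpha$ with $\|\alpha\|_{\psi,\mu}\le\eps^3\sqrt m$, the truncations $\alpha\one\{|\alpha|\le N\}$ have no larger norm. Their functions converge uniformly to $f_\alpha$, because $\int|\alpha|\|z\|_2\dd\mu<\infty$. So the infimum of $\cR(f_\alpha)$ over bounded $\alpha$ equals $\cR^*(\eps^3\sqrt m)$. Together with \eqref{eq:gap} this proves \eqref{eq:upper}.
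\end{proof}

\section{Proof of Theorem~\ref{thm:mf}}\label{app:mf}

If $\rho$ has finite relative entropy and density $\varrho$ with respect to $\nu\otimes\mu$, then $f_\rho=f_\alpha$ with $\alpha(z)=\int a\varrho(a,z)\dd\nu(a)$.

\begin{proof}[Proof of part (i)]
Work on the event that \eqref{eq:key} holds for $\pi=\mu$, which depends only on the data. Let $\rho$ be a $1$-equilibrium, and suppose that $c\|\alpha\|_{\psi,\mu}\ge3\sqrt m$. Consider the convex set
\[
\mathcal C=\{(f_{\rho'}(x_i))_{i\in[m]}:\KL(\rho')\le\KL(\rho)\}\subset\R^m .
\]

Fix $\lambda$. Choose a coupling $(z,z')$ of $\mu$ with itself in which $|\alpha(z)|=\alpha^\sharp(U)$ and $|F_\lambda(z')|=F_\lambda^\sharp(U)$ for a common uniform variable $U$. Consider the Markov kernel that, given $(a,z)$, draws $z'$ from its conditional law given $z$ and returns
\[
\big(a\cdot\operatorname{sgn}\alpha(z)\cdot\operatorname{sgn}F_\lambda(z'),\ z'\big),
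\]
where $\operatorname{sgn}0=1$. Since $\nu$ is symmetric, this kernel preserves $\nu\otimes\mu$. By the data processing inequality it maps $\rho$ to a law $\rho'$ with $\KL(\rho')\le\KL(\rho)$. Moreover, by \eqref{eq:key},
\[
\sum_i\lambda_if_{\rho'}(x_i)=\int aF_\lambda(z)\dd\rho'(a,z)=\int_0^1\alpha^\sharp F_\lambda^\sharp\ge3\ip\lambda\by .
\]

This holds for every $\lambda$, so $3\by$ lies in the closure of $\mathcal C$. The mixtures $\frac13\rho'+\frac23\nu\otimes\mu$ with $\KL(\rho')\le\KL(\rho)$ therefore achieve arbitrarily small training loss, and their relative entropy is at most $\KL(\rho)/3$. It follows that $\inf\cF\le\frac13\cF(\rho)\le\frac23\inf\cF$. Hence $\cF(\rho)=0$, so $\rho=\nu\otimes\mu$ and $\alpha=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of part (ii)]
Write $a=\sqrt m\,g$, so that $g$ is standard Gaussian under $\nu$. Let $I(s)=s\log s-s+1$. Then $\KL(\rho)=\iint I(\varrho)\dd\nu\dd\mu$.

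\emph{Complexity.} Put $\beta=\alpha/\sqrt m$. Integrating the inequality $ug\varrho\le I(\varrho)+e^{ug}-1$ against $\nu$ gives $u\beta(z)\le\int I(\varrho)\dd\nu+\psi^*(u)$ for every $u$. Maximizing over $u$ and integrating against $\mu$, we get $\int\psi(\beta)\dd\mu\le\KL(\rho)$. Since $\inf\cF\le\cF(\nu\otimes\mu)\le1$, we have $\KL(\rho)\le2\eps^2$. By Lemma~\ref{lem:gen},
\[
\E\,\cR(f_\rho)\le\E L(f_\rho)+C\eps\le\E\inf\cF+(C+1)\eps .
\]

\emph{Comparison.} Put $\iota=\eps^3$. Any $f\in\cB(\iota\sqrt m)$ has the form $\iota\sqrt m\,f_{\beta_0}$ with $\int\psi(\beta_0)\dd\mu\le1$. Let $u(z)=\psi'(\beta_0(z))$ and $\varrho_0=e^{gu(z)}$. Gaussian integration gives
\[
\int g\varrho_0\dd\nu=ue^{u^2/2}=\beta_0,\qquad\int I(\varrho_0)\dd\nu=u\beta_0-\psi^*(u)=\psi(\beta_0).
\]
Since $u^2e^{u^2/2}\ge2\psi^*(u)$, we have $\psi^*(u)\le\psi(\beta_0)$. So the total mass $Z=1+\int\psi^*(u)\dd\mu$ of $\varrho_0$ lies in $[1,2]$.

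Let $s=(1-\iota Z)/(1-\iota)\in[0,1]$. Then $\iota\varrho_0+(1-\iota)s$ is the density of a probability measure $\rho'$ with $f_{\rho'}=f$. By convexity and $I(s)\le1-s$,
\[
\KL(\rho')\le\iota+(1-\iota)(1-s)=\iota Z\le2\iota .
\]
Hence $\E\inf\cF\le\E L(f)+2\tau\iota=\cR(f)+2\eps$. Taking the infimum over $f$ finishes the proof.
\end{proof}

\section{Proofs of Proposition~\ref{prop:ball} and Corollary~\ref{cor:width}}\label{app:cons}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Since $\psi^*(u)\ge u^2/2$, we have $\psi(s)\le s^2/2$. This proves the first claim.

For the second, fix $z_0$ and let $\varrho_N$ be the density of the Gaussian law with mean $Nz_0$ and identity covariance, with respect to $\mu$. Put $\alpha_N=\varrho_N/N$. By homogeneity $f_{\alpha_N}=\int\sigma_{z_0+z/N}\dd\mu(z)$, which converges uniformly to $\sigma_{z_0}$ as $N\to\infty$. For $R'>0$ and $NR'\ge1$, the bound \eqref{eq:psibound} and a shift of the variable give
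\[
\int\psi(\alpha_N/R')\dd\mu\le\frac1{NR'}\int\sqrt{2+N^2\|z_0\|_2^2+2N|z_0^Tz|}\dd\mu(z)\ \longrightarrow\ \frac{\|z_0\|_2}{R'} .
\]
So $\limsup_N\|\alpha_N\|_{\psi,\mu}\le\|z_0\|_2$. By the triangle inequality, a finite network of path norm less than $R$ is a uniform limit of elements of $\cB(R)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Let $c_1>0$ be a small absolute constant. If $\log n>c_1d$, then $m(\log n)^{q-1}/d^q\ge c_1^{q-1}$, and the claim is trivial for large $C$ because $\E\,\ell(y)\le1$. So assume $\log n\le c_1d$, and take $\|u\|_2=1$.

Let $g(x)=\E[\ell'(y)\mid x]$ and $F(z)=\E[g(x)\sigma_z(x)]$. By the convexity of $\ell$,
\begin{equation}\label{eq:corr}
\cR(f_{\ba})\ge\E\,\ell(y)-\sum_ka_kF(\hat z_k)\ge\E\,\ell(y)-2\|n\ba\|_{\psi,\mu_n}\|F\|_{\psi^*,\mu_n}.
\end{equation}
Write $w=r\sqrt d\,v$. The function $\sigma_z-[-b]_+$ has $L^2$ norm at most $r$, and $g$ has mean zero and norm at most one. So \eqref{eq:zonal} gives $|F(z)|\le Cr(|u^Tv|^q+d^{-q/2})$.

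With probability $1-o(1)$, all $n$ initial neurons satisfy $r\in[1/2,2]$ and $|u^Tw|\le2\sqrt{\log n}$. On this event
\[
|F(\hat z_k)|\le Cd^{-q/2}(\log n)^{(q-1)/2}\big(1+|u^T\hat w_k|\big),\qquad k\in[n].
\]
By \eqref{eq:orlicz} and Markov's inequality, $\|1+|u^Tw|\|_{\psi^*,\mu_n}\le C$ with probability at least $1-\delta/3$. We insert these bounds and \eqref{eq:bias}, applied with $\delta/3$, into \eqref{eq:corr} and conclude with \eqref{eq:drift}.
\end{proof}

\end{document}
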